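# Short proofs of Landweber-Fridman rates in accelerated failure-time models with instruments and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the two convergence rates of Centorrino and Florens (2021) for instrumental regression with a censored response. As in their theorems, the accuracy of the estimated operators is a hypothesis. We cover polynomial source conditions of order $\beta\le1$ and all logarithmic ones. Under mean independence, their bound follows from one triangle inequality when the two estimated operators are adjoint. At their recommended stopping times we also dispense with adjointness. Under full independence, one energy inequality gives a sharper bound than theirs under their weakest tuning condition, provided the initial value is close enough to the solution and the operator errors are controlled uniformly near it. For $\beta>1$, we show that the printed linear theorem can fail, and we prove a corrected bound for adjoint estimators.

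**MSC2020 subject classifications:** Primary 62G08, 62N02; secondary 65J15, 65J20.

**Keywords and phrases:** Censoring, instrumental variables, Landweber-Fridman, source conditions, energy inequality.

## 1. Introduction

We study the model

$$T=\varphi(Z)+U,\tag{1.1}$$

where the log-duration $T$ is right-censored, $Z$ is endogenous, and an instrument $W$ is available. Centorrino and Florens [4], henceforth CF, estimate $\varphi$ by $N$ Landweber-Fridman iterations. They have two main results. Their Theorem 4.1 concerns the linear equation implied by $E(U\mid W)=0$, and their Theorem 4.2 the nonlinear equation implied by $U\perp\!\!\!\perp W$.

CF prove the first result through a Taylor expansion of powers of the estimated operator. The second requires a simultaneous induction on the error and its image, convolution estimates, fourth-moment comparisons, a factorization of the sample derivative taken from [3], and several regimes for the regularity $\beta$.

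Our proofs use none of these. We split the initial error into a small remainder and an element of the range of the adjoint. This is the only place where the source condition enters, and the linear bound follows at once. For the nonlinear bound, we exhibit a quadratic energy that is small at the start, grows slowly, and controls the error at step $N$.

We depart from the printed statements in two ways.

- CF state both theorems for every $\beta>0$. For polynomial sources with $\beta>1$, the linear statement is false in general (Proposition 3.1), and we prove it with one additional term. The nonlinear statement for $\beta>1$, which CF's proof does not treat, does not follow from the hypotheses on the operators (Example B.2).
- In the nonlinear case, we quantify how close the initial value must be, and we require the operator error bounds to hold uniformly near the solution. CF leave both points unspecified. Remark 1 shows that conditions of this kind cannot be omitted.

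Related work on the linear problem with an inexact operator includes Plato and Vainikko [13] and, for instrumental regression, Johannes et al. [12] and Babii and Florens [1]. Bounds of the type we obtain there are known, and are commonly derived by comparing functions of $\hat A^*\hat A$ and $A^*A$. The splitting that lets us avoid this comparison is the method of approximate source conditions [10], or equivalently Peetre's $K$-functional.

For nonlinear equations with a known operator, polynomial rates are due to Hanke et al. [9], whose induction CF follow, and logarithmic rates to Deuflhard et al. [6]. Dunker et al. [7] treat Newton-type methods with estimated operators. The argument closest to ours is that of Jin [11], recently extended by Gao et al. [8]. For $\beta=1$ and a known operator, Jin replaces the induction by a recursive inequality for the source element of the error. Our contribution is to run such an inequality in a resolvent norm tied to $N$, so that no exact source element is needed. We also add a time-weighted term, as in potential-function proofs for gradient descent [2], which absorbs the error in the adjoint.

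## 2. Identification and estimation

### 2.1. Framework

The data are $n$ independent copies of $(Y,\Delta,Z,W)$, with $Y=T\wedge C$, $\Delta=\mathbb 1(T\le C)$, $Z\in[0,1]^p$ and $W$ of dimension $q$. We refer to CF for identification, and recall only the equations and the algorithms. Throughout, $N=N_n\to\infty$ is deterministic. The symbols $\hat A^*$ and $\hat A'^*_\varphi$ denote estimators of adjoints, which need not be adjoints of estimators.

### 2.2. Case 1: U is mean independent of W

Let $A:L^2_Z\to L^2_W$ be the conditional expectation operator, so that $\|A\|=1$. Let $V=\Delta Y/S_{C|W}(Y\mid W)$, where $S_{C|W}$ is the conditional survivor function of $C$, and let $r=E(V\mid W)$. The equation is $A\varphi=r$. For a fixed $c\in(0,1)$, the estimator is

$$\hat\varphi_0=0,\qquad \hat\varphi_{k+1}=\hat\varphi_k-c\hat A^*(\hat A\hat\varphi_k-\hat r).\tag{2.1}$$

### 2.3. Case 2: U is independent of W

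The true function $\varphi_\dagger$ now solves $A(\varphi_\dagger)=0$, where

$$A(\varphi)(u,w)=P(T-\varphi(Z)\ge u\mid W=w)-P(T-\varphi(Z)\ge u).$$

This operator maps the centered functions of $L^2_Z$ into $L^2_{U\times W}$. For a fixed $\varphi_0$ and $c>0$, the estimator is

$$\hat\varphi_0=\varphi_0,\qquad \hat\varphi_{k+1}=\hat\varphi_k-c\hat A'^*_{\hat\varphi_k}\hat A(\hat\varphi_k).\tag{2.2}$$

## 3. Rates of convergence

### 3.1. Framework

**Definition 3.1.** Let $L$ be a bounded operator between Hilbert spaces. An element $x$ has *source rate $\Phi$ for $L$* in either of the following cases.

(i) *Strong source condition:* $x\in\mathcal R((L^*L)^{\beta/2})$ with $0<\beta\le1$, and $\Phi(N)=N^{-\beta}$.

(ii) *Weak source condition:* $x\in\mathcal R((-\log L^*L)^{-\beta/2})$ with $\beta>0$, and $\Phi(N)=(\log N)^{-\beta}$.

Let $\mu$ be the spectral measure of $L^*L$ at $x$. All we use is that $\int t^{-\beta}d\mu<\infty$ in case (i), and that $\int_{[0,1)}|\log t|^\beta d\mu<\infty$ in case (ii).

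### 3.2. Case 1: U mean independent of W

CF's Theorem 4.1 takes the conclusion of their Proposition 4.1 as a hypothesis. It reads as follows, where $\rho$ and $\lambda$ are the smoothness orders of $r$ and of the density of $(Z,W)$.

**Assumption 3.1.** With $\delta_n=n^{-\rho/(2\rho+q)}$ and $\gamma_n=n^{-\lambda/(2\lambda+p+q)}$,

$$\hat\delta:=\|\hat r-\hat A\varphi\|=O_P(\delta_n),\qquad \hat\gamma:=\|\hat A-A\|+\|\hat A^*-A^*\|=O_P(\gamma_n).$$

We call $(\hat A,\hat A^*)$ an *adjoint pair* if the two operators are adjoint for the inner products of $L^2_Z$ and $L^2_W$. We also allow, as in [5], inner products weighted by estimated marginal densities whose ratios to the true ones tend uniformly to one in probability. CF's proof uses adjointness when it treats $I-c\hat A^*\hat A$ as a positive operator.

**Theorem 3.1.** *Let Assumption 3.1 hold.*

*(i) Let $\varphi$ have source rate $\Phi$ for $A$. If $(\hat A,\hat A^*)$ is an adjoint pair, or if $N\gamma_n^2=O(1)$, then*

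$$\|\hat\varphi_N-\varphi\|^2=O_P\big(N\delta_n^2+\gamma_n^2N\Phi(N)+\Phi(N)\big).\tag{3.1}$$

*(ii) Let $\varphi\in\mathcal R((A^*A)^{\beta/2})$ with $\beta>1$. For an adjoint pair,*

$$\|\hat\varphi_N-\varphi\|^2=O_P\big(N\delta_n^2+\gamma_n^2+N^{-\beta}\big).\tag{3.2}$$

The two choices of $\Phi$ in (3.1) are the two bounds in CF's Theorem 4.1. Their side conditions say exactly that $N\gamma_n^2=O(1)$ at their stopping times. Their optimized rates thus follow by substitution, with or without adjointness:

- Under the strong source condition with $\beta\le1$, if $\frac{\lambda}{2\lambda+p+q}\ge\frac{\rho}{(2\rho+q)(\beta+1)}$ and $N\asymp\delta_n^{-2/(\beta+1)}$, then
$$\|\hat\varphi_N-\varphi\|^2=O_P\Big(n^{-\frac{2\rho\beta}{(2\rho+q)(\beta+1)}}\Big).\tag{3.3}$$
- Under the weak source condition, if $0<\epsilon<\frac{2\rho}{2\rho+q}$, $\frac{\lambda}{2\lambda+p+q}\ge\frac{\rho}{2\rho+q}-\frac\epsilon2$ and $N\asymp\delta_n^{-2}n^{-\epsilon}$, then $\|\hat\varphi_N-\varphi\|^2=O_P((\log n)^{-\beta})$.

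For $\beta>1$ and an adjoint pair, (3.2) gives (3.3) when $\frac{\lambda}{2\lambda+p+q}\ge\frac{\rho\beta}{(2\rho+q)(\beta+1)}$. The term $\gamma_n^2$ cannot be removed under Assumption 3.1 (Example B.1). CF's weaker side condition is insufficient even for kernel estimators.

**Proposition 3.1.** *Let $p=q=5$, $\lambda=2$, $\rho=30$ and $\beta=11$. There is a model satisfying CF's Assumptions 2.1–2.3 and 4.1–4.5, with $\varphi\in\mathcal R((A^*A)^{\beta/2})$, in which an adjoint pair of kernel estimators satisfies Assumption 3.1. CF's side condition holds, but (3.3) fails for every choice of $N$.*

### 3.3. Case 2: U independent of W

**Assumption 3.2 (Scalability).** $A$ is Fréchet differentiable on $\mathcal B=\{\varphi:\|\varphi-\varphi_\dagger\|<R\}$. On this ball, $A'_\varphi=G_\varphi A'_{\varphi_\dagger}$ with $\|G_\varphi-I\|\le M\|\varphi-\varphi_\dagger\|$.

**Assumption 3.3 (Initial value and step).** $\|\varphi_0-\varphi_\dagger\|<R_0:=\min\{R,1/(21M)\}$, and $c\|A'_{\varphi_\dagger}\|^2<1$.

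**Assumption 3.4 (Estimation error).** For some sequences $\delta_n$ and $\gamma_n$, there are $\hat\delta=O_P(\delta_n)$ and $\hat\gamma=O_P(\gamma_n)$ such that, for all $\varphi\in\mathcal B$,

$$\|\hat A(\varphi)-A(\varphi)\|\le\hat\delta+\hat\gamma\|\varphi-\varphi_\dagger\|,\qquad\|\hat A'^*_\varphi-A'^*_\varphi\|\le\hat\gamma.$$

Assumption 3.2 is CF's Assumption 2.6. Assumption 3.3 quantifies their Assumption 4.6 and records the usual step restriction. Assumption 3.4 follows from their Assumption 4.12 read uniformly in $\varphi$. Like CF, we treat it as a high-level condition.

**Theorem 3.2.** *Let Assumptions 3.2–3.4 hold, and let $\varphi_0-\varphi_\dagger$ have source rate $\Phi$ for $A'_{\varphi_\dagger}$. If*

$$(\delta_n\vee\gamma_n)\sqrt{N\log N}=O(1),\tag{3.4}$$

*then*

$$\|\hat\varphi_N-\varphi_\dagger\|^2=O_P\big(N\delta_n^2+\Phi(N)\big).$$

For $0<\beta\le1$, this implies both bounds in CF's Theorem 4.2. Their threshold $\beta^*$ disappears, as does their diverging factor $(h_U^2\kappa_n)^{-1}$, which is built from a bandwidth and a trimming level. The weak source condition, which CF exclude, is covered as well.

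Condition (3.4) is the weaker of their two tuning regimes. The stronger one, as used in their proof and their Example 3, divides the left side of (3.4) by $h_U^2\kappa_n$. The display in their Assumption 4.14(i) places the logarithm differently, and implies (3.4) whenever $h_U^2\kappa_n\log N=O(1)$.

**Remark 1 (Locality and uniformity).** Some bound on the initial error is needed. The map $A(x)=\sin x$ is scalable around $0$ with $M=1$, yet the iteration started at $\pi/2$ never moves.

Error bounds at each fixed $\varphi$ are also not enough. If the law of $\hat\varphi_1$ has no atoms, setting $\hat A'^*_\varphi=0$ at the single point $\varphi=\hat\varphi_1$ preserves all such bounds and freezes the iteration. The sample factorization in CF's Lemma A.2 does not exclude this, because its constant diverges.

**Remark 2 (Plug-in estimators).** Uniformity is natural in this model. For a plug-in estimator, $\hat A'_\varphi-A'_\varphi$ has kernel $b(\varphi(z)+u,z,w)$, where $b$ is the error in estimating $f_{T,Z}-f_{T,Z|W}$. Cauchy-Schwarz and the substitution $t=\varphi(z)+u$ give, for every $\varphi$,

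$$\|\hat A'_\varphi-A'_\varphi\|^2\le\frac{\sup f_U}{\inf f_Z}\iiint b^2\,dt\,dz\,dF_W=:\hat\gamma^2.$$

If $\hat A'^*_\varphi$ is the adjoint of $\hat A'_\varphi$, the mean value inequality shows that both inequalities in Assumption 3.4 hold with this $\hat\gamma$ and $\hat\delta=\|\hat A(\varphi_\dagger)\|$.

## Appendix A: Proofs of the theorems

**Lemma A.1.** *If $x$ has source rate $\Phi$ for $L$, there are elements $\psi=\psi_N$ such that*

$$\|x-L^*\psi\|^2+N^{-1}\|\psi\|^2=O(\Phi(N)).$$

*Proof.* For $\psi=L(N^{-1}I+L^*L)^{-1}x$, the left side equals $\int(1+Nt)^{-1}d\mu(t)$. In the strong case, use $1+Nt\ge(Nt)^\beta$. In the weak case, bound the integral by $\mu([0,N^{-1/2}])+N^{-1/2}\|x\|^2$ and apply Markov's inequality to $|\log t|^\beta$. □

**Proof of Theorem 3.1 for an adjoint pair.** We work with the inner products for which the pair is adjoint, which changes all norms by factors $1+o_P(1)$. Let $Q=I-c\hat A^*\hat A$. With probability tending to one, $0\le Q\le I$. On $[0,1]$ we have $t(1-t)^{2N}\le1/N$ and $(1-(1-t)^N)^2\le Nt$, so

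$$\|Q^N\hat A^*\|\le(cN)^{-1/2},\qquad\Big\|c\sum_{k<N}Q^k\hat A^*\Big\|\le(cN)^{1/2}.$$

By (2.1),

$$\hat\varphi_N-\varphi=-Q^N\varphi+c\sum_{k<N}Q^k\hat A^*(\hat r-\hat A\varphi),$$

and the last term has norm at most $\sqrt N\hat\delta$. Take $\psi$ from Lemma A.1, and write $\varphi=(\varphi-A^*\psi)+(A^*-\hat A^*)\psi+\hat A^*\psi$. Then

$$\|Q^N\varphi\|\le\|\varphi-A^*\psi\|+\big(\hat\gamma+(cN)^{-1/2}\big)\|\psi\|=O_P\big((1+\sqrt N\gamma_n)\Phi(N)^{1/2}\big).\tag{A.1}$$

This proves (3.1).

For (3.2), we show by induction on $\lceil\beta\rceil$ that

$$\|Q^Nx\|=O_P\big(N^{-\beta/2}+\gamma_nN^{(1-\beta)_+/2}\big)\quad\text{for }x\in\mathcal R((A^*A)^{\beta/2}),$$

together with the symmetric statement for $AA^*$ and $\tilde Q=I-c\hat A\hat A^*$. The case $\beta\le1$ is (A.1). If $\beta>1$, polar decomposition gives $x=A^*y$ with $y\in\mathcal R((AA^*)^{(\beta-1)/2})$. Since $Q\hat A^*=\hat A^*\tilde Q$,

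$$\|Q^Nx\|\le\hat\gamma\|y\|+\|Q^{\lceil N/2\rceil}\hat A^*\|\,\|\tilde Q^{\lfloor N/2\rfloor}y\|=O_P(\gamma_n+N^{-\beta/2}).\qquad\square$$

The remaining assertions rest on a deterministic lemma. Its first part is a version of the monotonicity inequality of [9].

**Lemma A.2.** *Let $L$ and $B_k$ be bounded operators between Hilbert spaces, and let $d,\eta,m_k\ge0$. Consider steps $e_{k+1}=e_k-B_ks_k$ with*

$$\|B_k\|\le1,\qquad\|B_k-L^*\|\le\eta,\qquad\|s_k-Le_k\|\le d+m_k\|e_k\|.\tag{A.2}$$

*Each such step satisfies*

$$\|e_{k+1}\|^2+\tfrac12\|s_k\|^2\le(1+6m_k^2+6\eta^2)\|e_k\|^2+6d^2.\tag{A.3}$$

*If (A.2) holds for $0\le k<N$ and $N\eta^2\le1$, then for every $\psi$,*

$$\|e_N\|^2\le \exp(7\Lambda)\Big(2\|e_0-L^*\psi\|^2+\frac{2\|\psi\|^2+8\|e_0\|^2}{N}+55Nd^2\Big),\tag{A.4}$$

*where $\Lambda=1+\sum_{k<N}m_k^2+N\eta^2(1+\log N)$.*

*Proof.* Since $\|B_k\|\le1$,

$$\|e_{k+1}\|^2\le\|e_k\|^2-\|s_k\|^2+2\langle s_k-B_k^*e_k,s_k\rangle\le\|e_k\|^2-\tfrac12\|s_k\|^2+2\|s_k-B_k^*e_k\|^2.$$

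As $\|s_k-B_k^*e_k\|\le d+m_k\|e_k\|+\eta\|e_k\|$, we obtain (A.3).

Now introduce the inner product $[x,y]=\langle x,(N^{-1}I+L^*L)^{-1}y\rangle$, with norm $|\cdot|$. It satisfies

$$|x|\le\sqrt N\|x\|,\qquad|L^*z|\le\|z\|,\qquad[x,L^*Lx]=\|x\|^2-N^{-1}|x|^2.$$

Put $\theta=\sqrt N\eta\le1$. By the first two properties and (A.2),

$$|B_ks_k|\le2\|s_k\|,\qquad|B_ks_k-L^*Le_k|\le d+m_k\|e_k\|+\theta\|s_k\|.$$

Expanding $|e_k-B_ks_k|^2$ and using the third property,

$$|e_{k+1}|^2\le\Big(1+\frac2N\Big)|e_k|^2-2\|e_k\|^2+2|e_k|\big(d+m_k\|e_k\|+\theta\|s_k\|\big)+4\|s_k\|^2.$$

The three cross terms are at most, respectively,

$$\frac{|e_k|^2}N+Nd^2,\qquad m_k^2|e_k|^2+\|e_k\|^2,\qquad\frac{2\theta^2}{k+1}|e_k|^2+\frac{k+1}2\|s_k\|^2.$$

With $a_k=N^{-1}+m_k^2+\theta^2/(k+1)$, this gives

$$|e_{k+1}|^2\le(1+3a_k)|e_k|^2-\|e_k\|^2+\frac{k+9}2\|s_k\|^2+Nd^2.$$

Add $k+9$ times (A.3), so that the terms in $s_k$ cancel. Since $m_k^2+\eta^2\le a_k$, $6(k+9)\le7(k+8)$ and $k+9\le9N$, the energy

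$$\mathcal E_k=|e_k|^2+(k+8)\|e_k\|^2$$

satisfies

$$\mathcal E_{k+1}\le(1+7a_k)\mathcal E_k+55Nd^2.$$

Because $\sum_{k<N}a_k\le\Lambda$, we get $N\|e_N\|^2\le\mathcal E_N\le\exp(7\Lambda)(\mathcal E_0+55N^2d^2)$. Finally, $|e_0|\le\sqrt N\|e_0-L^*\psi\|+\|\psi\|$, which yields (A.4). □

**Proof of Theorem 3.1(i) when $N\gamma_n^2=O(1)$.** Take $e_k=\hat\varphi_k-\varphi$, $B_k=\sqrt c\hat A^*$ and $s_k=\sqrt c(\hat A\hat\varphi_k-\hat r)$, and let $L$ be the true adjoint of $B_k$. With probability tending to one, (A.2) holds with $\eta=0$, $d=\hat\delta$ and $m_k=\hat\gamma$. Hence $\Lambda=O_P(1)$. Apply (A.4) to $-\psi/\sqrt c$, with $\psi$ from Lemma A.1, and use $\|\varphi-\hat A^*\psi\|\le\|\varphi-A^*\psi\|+\hat\gamma\|\psi\|$. Since $N^{-1}=O(\Phi(N))$, (3.1) follows. □

**Proof of Theorem 3.2.** Multiplying $A$, $\hat A$ and $\hat A'^*$ by $\sqrt c$, we may take $c=1$. This rescales $\hat\delta$, $\hat\gamma$ and the element $\psi$ of Lemma A.1 by constants. Let $L=A'_{\varphi_\dagger}$ and $e_k=\hat\varphi_k-\varphi_\dagger$. By (3.4) and Assumption 3.3, with probability tending to one,

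$$\|L\|+2\hat\gamma\le1,\qquad4N\hat\gamma^2\le1,\qquad\|e_0\|^2+N(24\hat\delta^2+72R_0^2\hat\gamma^2)<R_0^2.\tag{A.5}$$

We work on this event.

Suppose that $\|e_k\|<R_0$. Put $\varepsilon=M\|e_k\|\le1/21$ and $G=G_{\hat\varphi_k}$. Then (2.2) reads $e_{k+1}=e_k-B_ks_k$, with

$$B_k=\hat A'^*_{\hat\varphi_k}(G^*)^{-1},\qquad s_k=G^*\hat A(\hat\varphi_k).$$

Since $A'^*_{\hat\varphi_k}=L^*G^*$, we have $\|B_k-L^*\|\le2\hat\gamma$, and so $\|B_k\|\le1$.

Scalability and the mean value inequality give $\|A(\hat\varphi_k)-Le_k\|\le\varepsilon\|Le_k\|$. Therefore

$$\|s_k-Le_k\|\le(1+\varepsilon)(\hat\delta+\hat\gamma\|e_k\|)+\varepsilon(2+\varepsilon)\|Le_k\|.$$

Inserting $\|Le_k\|\le\|s_k\|+\|s_k-Le_k\|$ and using $\varepsilon(2+\varepsilon)<1/10$, we find

$$\|s_k-Le_k\|\le2(\hat\delta+\hat\gamma\|e_k\|)+3\varepsilon\|s_k\|.$$

Thus (A.2) holds with $d=2\hat\delta$, $\eta=2\hat\gamma$ and $m_k=2\hat\gamma+3M\|s_k\|$. As $m_k^2\le8\hat\gamma^2+18M^2\|s_k\|^2$ and $108\varepsilon^2\le1/4$, (A.3) gives

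$$\|e_{k+1}\|^2+\tfrac14\|s_k\|^2\le\|e_k\|^2+24\hat\delta^2+72R_0^2\hat\gamma^2.$$

Summing these inequalities successively and using (A.5), we see that $\|e_k\|<R_0$ for all $k\le N$, and that $\sum_{k<N}\|s_k\|^2\le4R_0^2$. It follows that $\sum_{k<N}m_k^2\le3$. By (3.4),

$$\Lambda\le4+4N\hat\gamma^2(1+\log N)=O_P(1).$$

Inequality (A.4), with $\psi$ from Lemma A.1, now gives $\|e_N\|^2=O_P(\Phi(N)+N\delta_n^2)$. □

## Appendix B: Counterexamples for β > 1

Nothing in this appendix is used in the proofs above.

**Example B.1 (The term $\gamma_n^2$).** Let $A$ be compact and injective, and let $\varphi$ be a unit eigenfunction of $A^*A$. It satisfies the polynomial source condition for every $\beta$. Choose a unit vector $\chi\perp\varphi$ with $\|A\chi\|\le\gamma_n$, and set

$$u=\gamma_n\varphi+(1-\gamma_n^2)^{1/2}\chi,\qquad\hat Ax=A(x-\langle x,u\rangle u),\qquad\hat r=\hat A\varphi.$$

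Let $\hat A^*$ be the adjoint of $\hat A$. Then $\hat\delta=0$ and $\|\hat A-A\|\le2\gamma_n$. All iterates are orthogonal to $u$, so $\|\hat\varphi_N-\varphi\|\ge\gamma_n$ for every $N$.

**Example B.2 (Nonlinear saturation).** On $\mathbb R\times\ell^2$, let $A(a,y)=(a,Sy+a^2g)$, where $S=\mathrm{diag}(2^{-j/2})_{j\ge1}$ and $g_j=1/(100j)$. Take $\varphi_\dagger=0$, $\varphi_0=(1,0)$, $c=(1+2\|g\|^2)^{-1}$, and no estimation error.

Assumptions 3.2–3.4 hold with $R=2$ and $M=2\|g\|$. The polynomial source condition holds for every $\beta$, since $\varphi_0$ is an eigenvector. Direct computation gives $\hat\varphi_N=(0,-c(I-cS^2)^{N-1}Sg)$. The coordinate with $N\le2^j<2N$ shows that $\|\hat\varphi_N\|^2$ is at least a constant times $1/(N\log^2N)$. No rate $N^{-\beta}$ with $\beta>1$ holds.

**Proof of Proposition 3.1.** Here $\delta_n^2=n^{-12/13}$ and $\gamma_n^2=n^{-2/7}$. The side condition reads $1/7\ge1/26$, and the rate in (3.3) is $n^{-11/13}$.

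*The estimators.* Let $k_Z(\cdot,z)$ and $k_W(\cdot,w)$ be normalized product boundary kernels of order 30, as in CF's Assumption 4.1. Their bandwidths are $h_Z=n^{-1/8}$ and $h_W=n^{-1/65}$, and $h_W$ is also used to estimate $S_{C|W}$. Let $\hat f$, $\hat f_Z$ and $\hat f_W$ be the joint and marginal kernel density estimators, and let $\hat r$ be the kernel regression of the estimated $V$ on $W$. As in [5], from which CF take their operator rates, set

$$\hat Ax=\frac{\int\hat f(z,\cdot)x(z)\,dz}{\hat f_W},\qquad\hat A^*y=\frac{\int\hat f(\cdot,w)y(w)\,dw}{\hat f_Z}.$$

Both marginals will be uniform. Since the kernels are Lipschitz and $nh^5/\log n\to\infty$ for both bandwidths, $\hat f_Z$ and $\hat f_W$ tend uniformly to one in probability [5].

Every iterate lies in $\mathcal S_n=\mathrm{span}\{k_Z(Z_i,\cdot)/\hat f_Z:i\le n\}$. We redefine $\mathcal S_n=\{0\}$ on the negligible event $\inf\hat f_Z<1/2$. This space has dimension at most $n$, and its law does not depend on $\varphi$.

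*The function.* Let $\mathcal X$ be the Banach space of $C^2$ functions with integral zero that vanish outside $[1/4,3/4]^5$. We claim that some $\varphi\in\mathcal X$ has $\mathrm{dist}^2(\varphi,\mathcal S_n)\ne O_P(n^{-11/13})$, with distance measured in $L^2$.

Otherwise the sets

$$\big\{x:\ \sup_nP\big(\mathrm{dist}^2(x,\mathcal S_n)>mn^{-11/13}\big)\le1/8\big\},\qquad m\in\mathbb N,$$

cover $\mathcal X$. They are closed by Fatou's lemma, so one contains a ball by Baire's theorem. Distance to a subspace is a seminorm. Taking differences, we find $m'$ such that $P(\mathrm{dist}^2(x,\mathcal S_n)>m'n^{-11/13})\le1/4$ for all $n$ and all $x$ in the unit ball of $\mathcal X$. For such $x$,

$$E\,\mathrm{dist}^2(x,\mathcal S_n)\le\tfrac14\|x\|^2+m'n^{-11/13}.\tag{B.1}$$

Take $2n$ disjointly supported translates $b_j\in\mathcal X$ of a bump with width of order $n^{-1/5}$ and height of order $n^{-2/5}$, scaled so that every $x=\sum\pm b_j$ lies in the unit ball. Then $\|x\|^2\asymp n^{-4/5}$. Averaged over the signs, the squared norm of the projection of $x$ on $\mathcal S_n$ is at most $n\|b_1\|^2=\|x\|^2/2$. So (B.1) gives $\|x\|^2/4\le m'n^{-11/13}$, which is impossible because $4/5<11/13$. This proves the claim. We normalize $\|\varphi\|=1$.

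*The model.* Complete $1$ and $\chi_1=\varphi$ to an orthonormal basis $1,\chi_1,\chi_2,\dots$ of $C^2$ functions. Let $1,g_1,g_2,\dots$ be an orthonormal basis of polynomials. Give $(Z,W)$ the density

$$f(z,w)=1+\sum_j\sigma_j\chi_j(z)g_j(w),\qquad\sigma_j>0,\quad\sum_j\sigma_j\|\chi_j\|_{C^2}\|g_j\|_{C^{30}}\le\tfrac12.$$

Let $U$ be independent of $(Z,W)$ and uniform on $[-1,1]$. Let $C$ be independent of all these variables and uniform on an interval above the support of $T$. No observation is censored, so $V$ and its estimate equal $T$. Moreover, $A$ is injective, $r=\sigma_1g_1$ and $A^*A\varphi=\sigma_1^2\varphi$. The listed assumptions of CF and the source condition therefore hold. By the choice of $\varphi$, (3.3) fails for every $N$.

*Assumption 3.1.* The usual variance and bias bounds give

$$E\|\hat f-f\|^2=O\big((nh_Z^5h_W^5)^{-1}+h_Z^4+h_W^{60}\big)=O(n^{-31/104})=O(\gamma_n^2),$$

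and the marginal errors are smaller. Bounding operator norms by Hilbert-Schmidt norms gives $\hat\gamma=O_P(\gamma_n)$.

Let $\bar\varphi$ be the convolution of $\varphi$ with the interior kernel at bandwidth $h_Z$. For large $n$,

$$\hat f_W(w)(\hat r-\hat A\varphi)(w)=\frac1n\sum_{i=1}^nk_W(W_i,w)\{U_i+(\varphi-\bar\varphi)(Z_i)\}.$$

Its variance is $O((nh_W^5)^{-1})=O(\delta_n^2)$, uniformly in $w$. For its mean, consider $y\mapsto\int f(z,w)\varphi(z-y)\,dz$. This function has four derivatives near zero, bounded uniformly in $w$, since two can be placed on each factor. Hence $\int f(z,w)(\varphi-\bar\varphi)(z)\,dz=O(h_Z^4)$ uniformly in $w$, and the mean is $O(n^{-1/2})$. Thus $\hat\delta=O_P(\delta_n)$. □
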